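# A Short Proof of Convergence for the Barr–Gilbert Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*—The doubly iterative algorithm of Barr and Gilbert seeks the first parameter value at which a moving compact convex set in $R^n$ contains the origin. A short, self-contained proof of their convergence theorem is given, including termination of the inner iteration. It uses two elementary inequalities and no convergence theory for the projection subalgorithm. As in the original theorem, a solution is assumed to exist, but the set need only move continuously rather than Lipschitz continuously. The geometric rate is recovered under the original Lipschitz and linear approach hypotheses.

## I. Introduction

A number of optimal control problems reduce to finding the least $\omega$ for which a compact convex set $K(\omega)$ contains the origin. Neustadt [1] and Eaton [2] approached this value from below by means of separating hyperplanes. Fujisawa and Yasuda [3] and Barr and Gilbert [4] obtained the hyperplanes from an inner iteration which approximately projects the origin onto $K(\omega)$. Suitable inner iterations are those of Gilbert [5] and Barr [6]. A related decomposition method is due to Meyer and Polak [7]. More recently, Buzikov and Mayer [8] surveyed these methods and proved convergence of a new one for linear minimum-time problems with strictly convex reachable and target sets.

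The main convergence theorem of Barr and Gilbert is [4, Theorem 9]. Its concluding argument is brief, but it rests on several earlier results of that paper:

- continuity and Lipschitz continuity of support and distance functions (Theorems 4, 5, and 7);
- properties of a separation ratio (Theorem 8);
- convergence of the projection algorithms and of the separation ratio along their iterates (Remark 5, quoted from [5] and [6]).

Of these, only Theorem 4 is proved in [4].

The present paper proves the whole theorem from the definitions. Two changes account for the saving. First, the inner iteration is examined only at the fixed tolerance at which it is run. Until it exits, it lowers the squared norm by a fixed amount per step. Its limit is therefore never needed, and no separate treatment is required when $K(\omega)$ contains the origin. Second, the progress of the outer iteration is measured on the sets rather than on the parameter. Successive sets are at least a fixed Hausdorff distance apart, which is impossible along a convergent sequence. No Lipschitz constant enters.

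The inequalities themselves have familiar sources. The inner one is the line-search estimate of Frank and Wolfe [9] and Gilbert [5]. Its use to produce either a point of small norm or a separating hyperplane is known from von Neumann's algorithm and its relatives [10], [11]. The outer one is [4, eq. (18)] with the Hausdorff distance in place of its Lipschitz bound. Excluding an infinite run by a fixed amount of progress is a standard device; see Polak [12]. The contribution here is the observation that these ingredients alone give the full theorem. The detailed comparison is with [4]. The proofs in [3] and [7] have not been examined, and no priority is claimed for the weaker continuity hypothesis.

Section II fixes notation, Section III states the problem and the algorithm, Section IV contains the proof, and Section V derives convergence rates. The proof does not depend on any of the remarks.

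## II. Notation and Definitions

Let $\langle x,y\rangle$ and $\|x\|$ be the Euclidean inner product and norm on $R^n$. For nonempty compact sets $A$ and $B$, the Hausdorff distance $d(A,B)$ is the least $\delta$ such that every point of either set is within $\delta$ of a point of the other. If $f:R^n\to R$ has Lipschitz constant 1, then

$$\Big|\min_A f-\min_B f\Big|\le d(A,B). \tag{1}$$

Indeed, let $b$ minimize $f$ on $B$, and take $a\in A$ with $\|a-b\|\le d(A,B)$. Then $\min_A f\le f(a)\le\min_B f+d(A,B)$, and the roles of $A$ and $B$ may be exchanged.

Let $K(\omega)\subset R^n$ be nonempty and compact for each $\omega$ in a compact interval $\Omega=[\omega_L,\omega_U]$. Continuity of $K(\cdot)$ refers to the metric $d$. Put

$$\rho(\omega)=\min_{y\in K(\omega)}\|y\|,\qquad m(\omega,x)=\min_{y\in K(\omega)}\langle x,y\rangle .$$

A *contact function* is any selection $s(\omega,\eta)$ of a point maximizing $\langle\eta,\cdot\rangle$ on $K(\omega)$. No regularity of $s$ is assumed. Thus $m(\omega,x)=\langle x,s(\omega,-x)\rangle=-h(\omega,-x)$, where $h(\omega,\cdot)$ is the support function of $K(\omega)$.

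## III. The Abstract Problem

**Abstract Problem (AP1).** *Given:* nonempty, compact, convex sets $K(\omega)\subset R^n$ depending continuously on $\omega\in\Omega$. *Find:*

$$\omega^*=\min\{\omega\in\Omega:\ 0\in K(\omega)\}.$$

A *projection algorithm* on $K(\omega)$ will mean any procedure generating points $x_0,x_1,\dots$ of $K(\omega)$ with at least one of the following properties:

P1: $\|x_{i+1}\|\le\|x\|$ for every $i$ and every $x$ on the segment joining $x_i$ to $s(\omega,-x_i)$.

P2: $\|x_i\|\to\rho(\omega)$.

Gilbert's algorithm and Algorithms BP1 and BP2 of [4] satisfy P1 by construction, from any permitted starting point. Each obtains $x_{i+1}$ by minimizing the norm on a convex subset of $K(\omega)$ which contains $x_i$ and $s(\omega,-x_i)$. Property P2 is included only to admit any other convergent projection method as well.

**Algorithm AP1** [4]. Choose $\epsilon>0$ and $0<\theta<1$. Start with $k=0$ and $\omega_0=\omega_L$.

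*Step 1:* Run a projection algorithm on $K(\omega_k)$, and let $z_k$ be its first iterate $x$ satisfying

$$\|x\|\le\epsilon\qquad\text{or}\qquad m(\omega_k,x)\ge\theta\|x\|^2. \tag{2}$$

If $\|z_k\|\le\epsilon$, stop.

*Step 2:* Let $\omega_{k+1}$ be the first zero of $m(\cdot,z_k)$ to the right of $\omega_k$. Replace $k$ by $k+1$ and repeat Step 1.

For $x\ne0$, the second test in (2) is the test written $\gamma(\omega_k,x)\ge\theta$ in [4].

## IV. Convergence of the Algorithm

The following is [4, Theorem 9], with continuity in place of Lipschitz continuity.

**Theorem 1.** Let $K(\cdot)$ be continuous on $\Omega$ with nonempty, compact, convex values, let $\omega^*$ exist, and let $s$ be any contact function. Then:

1) For every $\epsilon>0$, each step of Algorithm AP1 can be completed, and the algorithm stops at a finite index $\tilde k=\tilde k(\epsilon)$ with

$$\omega_0<\omega_1<\dots<\omega_{\tilde k}\le\omega^*,\qquad z_{\tilde k}\in K(\omega_{\tilde k}),\qquad \|z_{\tilde k}\|\le\epsilon,$$

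and $\|z_k\|>\epsilon$ for $k<\tilde k$.

2) As $\epsilon\to0$, $\omega_{\tilde k(\epsilon)}\to\omega^*$ and $z_{\tilde k(\epsilon)}\to0$.

*Proof:* Suppose the algorithm has reached $\omega_k\le\omega^*$, as it has for $k=0$.

*Step 1 ends.* Let $D$ be the diameter of $K(\omega_k)$, and fix $t\in(0,1]$ so small that $c=2t(1-\theta)\epsilon^2-t^2D^2>0$. If an iterate $x$ fails both tests in (2), then $y=s(\omega_k,-x)$ satisfies $\langle x,y-x\rangle<-(1-\theta)\epsilon^2$. Hence the point $x+t(y-x)\in K(\omega_k)$ satisfies

$$\|x+t(y-x)\|^2\le\|x\|^2-c. \tag{3}$$

If every iterate failed, P1 would give $\|x_i\|^2\le\|x_0\|^2-ic$ for all $i$, and P2 would give $\rho(\omega_k)^2\le\rho(\omega_k)^2-c$. Both are impossible.

*Step 2 can be completed, and occurs finitely often.* Suppose $\|z_k\|>\epsilon$, and put $g(\omega)=m(\omega,z_k)/\|z_k\|$. This is the minimum on $K(\omega)$ of a linear function of norm 1, so $g$ is continuous by (1). Now $g(\omega_k)\ge\theta\|z_k\|>0$ by (2), and $g(\omega^*)\le0$ because $0\in K(\omega^*)$. Hence the first zero $\omega_{k+1}$ exists and lies in $(\omega_k,\omega^*]$. By (1) again,

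$$d\big(K(\omega_k),K(\omega_{k+1})\big)\ge g(\omega_k)-g(\omega_{k+1})\ge\theta\|z_k\|>\theta\epsilon. \tag{4}$$

If the algorithm never stopped, the bounded increasing sequence $\{\omega_k\}$ would converge in $\Omega$. By continuity $\{K(\omega_k)\}$ would converge as well, contrary to (4). Together with the stopping rule, this proves 1).

*The outputs converge.* Clearly $z_{\tilde k}\to0$, and if $\omega^*=\omega_L$ there is nothing more to prove. Otherwise let $\omega_L\le b<\omega^*$. On $[\omega_L,b]$ the function $\rho$ is positive and, by (1), continuous, so it has a positive minimum. Once $\epsilon$ is below this minimum, $\rho(\omega_{\tilde k})\le\|z_{\tilde k}\|\le\epsilon$ forces $b<\omega_{\tilde k}\le\omega^*$. This proves 2). ∎

*Remark 1—Inexact Roots:* Fix $0\le\phi<1$. As in [4, Remark 11], Step 2 may accept any $\omega_{k+1}>\omega_k$ in $\Omega$ such that $g>0$ on $[\omega_k,\omega_{k+1})$ and $g(\omega_{k+1})\le\phi g(\omega_k)$. The first zero is one such point, and every such point is at most $\omega^*$. The proof is unchanged, except that $\theta$ becomes $(1-\phi)\theta$ in (4).

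*Remark 2—Problems Without a Solution:* Suppose no $K(\omega)$ contains the origin, and let $\epsilon<\min_\Omega\rho$. The test $\|x\|\le\epsilon$ never succeeds, while (3) and (4) still exclude an infinite run. The algorithm therefore reaches a Step 2 in which $g$ has no zero in $[\omega_k,\omega_U]$. This is the conclusion of [4, Remark 9].

*Remark 3—One-Sided Conditions:* It is asserted in [4, Remark 8] that the Lipschitz hypothesis may be replaced by

$$h(\omega',\eta)-h(\omega,\eta)\le\nu(\omega'-\omega),\qquad \omega'>\omega,\quad\|\eta\|=1. \tag{5}$$

For part 2), this condition alone is insufficient. Take $\Omega=[-1,1]$ and $p=(5,0)$. For $\omega<0$, let $K(\omega)$ be the segment joining $p$ to

$$q(\omega)=|\omega|\,(1,a(\omega)),\qquad a(\omega)=2\cos\log|\omega|.$$

For $\omega\ge0$, let $K(\omega)=\{(1-\omega)p\}$. Then $\omega^*=1$. Condition (5) holds with $\nu=5$, because $\|q'\|\le3$ and $p\in K(\omega)$ for $\omega\le0$.

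Since $\langle q,p\rangle\ge\|q\|^2$, Step 1 started at $q(\omega_k)$ accepts that point immediately. Step 2 then advances to the next solution of $a(\omega_k)a(\omega)=-1$. Thus $a(\omega_k)$ alternates between $2$ and $-1/2$, and $\omega_{2j}=-e^{-2\pi j}$. For every $\epsilon>0$ the algorithm stops at a negative parameter, so its outputs do not approach $\omega^*$. This family is discontinuous at $0$ and does not affect Theorem 9 of [4] as stated.

## V. Rates of Convergence

When $K(\cdot)$ is Lipschitz continuous, (4) also gives rates. Part 2) below is [4, Theorem 10], and the deduction from (6) follows that paper.

**Theorem 2.** In addition to the hypotheses of Theorem 1, suppose $d(K(\omega),K(\omega'))\le L|\omega-\omega'|$ on $\Omega$, where $L>0$. Let $\sigma=\theta$, or $\sigma=(1-\phi)\theta$ if Remark 1 is used. Then:

1) $\tilde k(\epsilon)\le L(\omega^*-\omega_L)/(\sigma\epsilon)$.

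2) Suppose also that $\rho(\omega)\ge\alpha(\omega^*-\omega)$ on $[\omega_L,\omega^*]$ for some $\alpha>0$. If the stopping test $\|x\|\le\epsilon$ is omitted and $\omega_k<\omega^*$ for all $k$, then $\mu=1-\sigma\alpha/L$ lies in $(0,1)$, and

$$\omega^*-\omega_k\le(\omega^*-\omega_L)\mu^k,\qquad \|z_k\|\le\frac L\sigma(\omega^*-\omega_L)\mu^k .$$

*Proof:* By (4), every execution of Step 2 gives

$$\sigma\|z_k\|\le L(\omega_{k+1}-\omega_k). \tag{6}$$

Summing over $k<\tilde k$ proves 1).

In 2), omitting the stopping test at stage $k$ is equivalent to using a positive $\epsilon<\rho(\omega_k)$. Both steps can therefore be completed, and (6) holds. Put $\Delta_k=\omega^*-\omega_k$. Since $\|z_k\|\ge\rho(\omega_k)\ge\alpha\Delta_k$, (6) gives $0<\Delta_{k+1}\le\mu\Delta_k$. It also gives $\|z_k\|\le L\Delta_k/\sigma$, and the assertions follow. ∎

## VI. Conclusions

For a continuous family of nonempty compact convex sets which reaches the origin, the Barr–Gilbert algorithm terminates because of two inequalities. An inner step of Gilbert's or Barr's method lowers the squared norm by a fixed amount, and an exact outer step moves the set by more than $\theta\epsilon$. Continuity of the distance to the origin then identifies the limit of the outputs. This proves the original convergence theorem in full, without its supporting theorems and without its Lipschitz hypothesis.
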